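# Multipliers in Locally Constrained Total Variation Models: Existence, Positivity and Generic Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation restoration of planar images under local variance constraints is studied. The optimality theorem of Dong, Hintermüller and Rincon-Camacho for this problem rests on two hypotheses about a penalty approximation. The first is shown to hold whenever the problem is feasible, and the second whenever it is strictly feasible. Under strict feasibility, their question of when the fidelity weight can be bounded away from zero is answered by a necessary and sufficient condition. If, in addition, no constant image is feasible, the multiplier is typically sparse. For the Gaussian filter it is a finite sum of Dirac masses in three situations: for an open dense set of data on a convex domain; in the denoising of every digital image in which a corner pixel differs from an adjacent pixel; and almost surely under rough Gaussian noise on a rectangle, with no blur or a smooth blur. For the strictly positive mean filter on a rectangle, its support has Hausdorff dimension zero for a residual set of data.

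## 1 Introduction

An image $\hat u$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ is usually observed in the form $z=K\hat u+\eta$, where $K\in\mathcal L(L^2(\Omega))$ models blur and $\eta$ is noise. Following Rudin, Osher and Fatemi [23], one restores it by balancing the data misfit against the total variation $J(u)=\int_\Omega|Du|$. Textured and flat regions need different amounts of smoothing. This leads to the multi-scale model

$$\text{minimize}\quad J(u)+\int_\Omega\lambda\,(Ku-z)^2\,dy\quad\text{over }u\in BV(\Omega),\tag{1.1}$$

with a weight function $\lambda\ge0$. To select the weight from a noise level $\sigma>0$, one fixes a filter $w\ge0$ and considers

$$\text{minimize}\quad J(u)\quad\text{subject to}\quad S(u)(x):=\int_\Omega w(x,y)(Ku-z)^2(y)\,dy\le\sigma^2\ \text{ a.e. in }\Omega.\tag{1.2}$$

The weight should then be the filtered Lagrange multiplier of (1.2).

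For one global constraint this connection is due to Chambolle and Lions [9], and for finitely many pixels it is studied in [1]. In function space it is the subject of Theorem 6 of Dong, Hintermüller and Rincon-Camacho [14]. They approximate (1.2) by penalty problems with solutions $u_\gamma$ and approximate multipliers $\lambda_\gamma^\circ$. They *assume* that $\|Ku_\gamma\|_{L^2}$ converges to the norm of the weak limit and that $\lambda^\circ_\gamma$ is bounded in $L^1$. Along a subsequence they obtain a weight, a bounded Borel measure as multiplier, and an asymptotic complementarity relation. They leave open when the weight can be bounded away from zero.

The approach was carried over to $L^1$ fidelities [17] and to total generalized variation [6]. Further selection rules are analyzed in [19], and (1.1) with a prescribed weight in [16]. We know of no later work that settles the positivity question or describes the multiplier more precisely.

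In this paper we strengthen [14, Theorem 6] in three respects.

1. *Hypotheses* (Theorem 2). The first hypothesis holds whenever (1.2) is feasible. The second holds whenever (1.2) is strictly feasible, hence for all data if $K$ has dense range. The optimality system then has exact complementarity and is necessary and sufficient.
2. *Positivity* (Theorem 4). Under strict feasibility we characterize the existence of a uniformly positive weight.
3. *Structure* (Theorems 8, 12 and 14). Assume also that no constant is feasible. For the Gaussian filter we prove that only finitely many windows are active, so that
$$\lambda=\sum_{i=1}^N a_i\,w(x_i,\cdot),\qquad a_i>0.\tag{1.3}$$
This holds on convex domains for an open dense set of data and every $K$ with $K1\neq0$. It holds for $K=I$ and every digital image in which a corner pixel differs from an adjacent pixel, hence almost surely under white noise at any resolution. It also holds almost surely under rough Gaussian noise on a rectangle, if $K=I$ or $K$ has a smooth kernel. In this last setting the multiplier is unique and no subsequence is needed. For the strictly positive mean filter on a rectangle, the active set generically has Hausdorff dimension zero.

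The third item is the main contribution. In all these cases the multiplier is a singular measure. Thus the $L^2$ multiplier behind [14, (2.20)], which motivates the parameter update there, does not exist.

Several ingredients are known. Bounding penalty multipliers with a Slater point is standard for state constraints (see, e.g., [13]), and the interpolation in Corollary 9 follows [18]. That strict convergence in $BV$ implies convergence in the critical Lebesgue space is an instance of concentration-compactness [20]. Generic finiteness of active sets is familiar for finitely many unknowns [15], and oscillatory perturbations of the data appear in [11]. Finite Gaussian mixtures were recently shown to have finitely many modes; see [3] and the work of Wang cited there. Those results do not apply to $S(u)$, which is a continuous mixture with an unknown density. Almost everywhere differentiability of a value function is used to prove uniqueness in [24].

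Section 2 derives the optimality system and Sect. 3 treats positivity. Generic data are considered in Sect. 4 and noisy images in Sect. 5. Section 6 concludes, and two appendices contain the proofs of auxiliary lemmas.

## 2 First-order Optimality

### 2.1 Multipliers

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The subdifferential $\partial J$ is taken in $L^2(\Omega)$. As in [14], we assume throughout that $z\in L^2(\Omega)$, $K1\ne0$, $0\le w\in L^\infty(\Omega\times\Omega)$ and $\operatorname{ess\,inf}_y\int_\Omega w(x,y)\,dx>0$. Put

$$Wf(x)=\int_\Omega w(x,y)f(y)\,dy,\qquad \|r\|_w=\|W(r^2)\|_\infty^{1/2}.$$

The norm $\|\cdot\|_w$ is equivalent to $\|\cdot\|_2$, and the constraint in (1.2) reads $\|Ku-z\|_w\le\sigma$. With $\bar u$ the mean of $u$, the Poincaré–Sobolev inequality gives

$$\|u\|_2+\|u\|_{BV}\le C\big(J(u)+\|Ku\|_2\big),\qquad \|K(u-\bar u)\|_w\le C_PJ(u).\tag{2.1}$$

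Hence (1.2) has a solution whenever it is feasible. Its optimal value is denoted by $V=V(z)$. Define

$$\sigma_0(z)=\inf_{u\in BV(\Omega)}\|Ku-z\|_w,\qquad \sigma_1(z)=\min_{c\in\mathbb R}\|Kc-z\|_w.$$

*Strict feasibility* means $\sigma>\sigma_0$. If $K$ has dense range, then $\sigma_0=0$. For $\sigma\ge\sigma_1$ all solutions are constant. The data of interest thus form the open set

$$\mathcal Z=\{z\in L^2(\Omega):\sigma_0(z)<\sigma<\sigma_1(z)\}.$$

Let $X$ be the closed span of $C(\bar\Omega)$ and $W(L^1(\Omega))$ in $L^\infty(\Omega)$. This space is separable. A positive functional $\mu\in X_+^*$ has norm $|\mu|=\langle\mu,1\rangle$, and its restriction to $C(\bar\Omega)$ is a Borel measure. We call $\lambda=W^*\mu\in L^\infty(\Omega)$ its *weight*.

The filter is *continuous* if $x\mapsto w(x,\cdot)$ is continuous from $\bar\Omega$ to $L^1(\Omega)$. Then $X=C(\bar\Omega)$ and $W^*\mu=\int w(x,\cdot)\,d\mu(x)$.

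We call $\mu\in X_+^*$ a *multiplier* if

$$L(v,\mu):=J(v)+\langle\mu,S(v)-\sigma^2\rangle\ge V\quad\text{for all }v\in BV(\Omega).$$

Up to the constant $\sigma^2|\mu|$, the function $L(\cdot,\mu)$ is the objective of (1.1).

**Lemma 1** *Let $u$ be feasible, $r=z-Ku$, $\mu\in X^*_+$ and $\lambda=W^*\mu$. Then $u$ solves (1.2) and $\mu$ is a multiplier if and only if*

$$2K^*(\lambda r)\in\partial J(u),\qquad\langle\mu,S(u)-\sigma^2\rangle=0.\tag{2.2}$$

*In this case, for all $v\in BV(\Omega)$ and all $r'$ with $\|r'\|_w\le\sigma$,*

$$L(v,\mu)\ge V+\int_\Omega\lambda|K(v-u)|^2,\tag{2.3}$$

$$\int_\Omega\lambda(r-r')^2\le(2\lambda r,r-r').\tag{2.4}$$

*Proof* We have

$$L(v,\mu)-L(u,\mu)=J(v)-J(u)-(2K^*(\lambda r),v-u)+\int_\Omega\lambda|K(v-u)|^2.$$

By convexity of $J$, the inclusion in (2.2) therefore says that $u$ minimizes $L(\cdot,\mu)$. For a solution and a multiplier, $V\le L(u,\mu)\le J(u)=V$, which gives (2.2). Conversely, (2.2) gives (2.3) with $J(u)$ in place of $V$. Since $J(v)\ge L(v,\mu)$ for feasible $v$, it follows that $J(u)=V$. Finally, (2.4) is a rearrangement of $\int\lambda r'^2\le\sigma^2|\mu|=\int\lambda r^2$. □

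Thus (1.1) is solvable for the weight of any multiplier, even if this weight vanishes somewhere. If $\lambda>0$ a.e., then by (2.3) the problems (1.1) and (1.2) have the same solutions, and $Ku$ is unique.

### 2.2 Convergence of the Penalty Approximation

For $\gamma\ge1$ let $u_\gamma$ minimize $J(u)+\frac\gamma2\|\max(S(u)-\sigma^2,0)\|_2^2$; see [14, Proposition 5] for existence. Set

$$s_\gamma=\max(S(u_\gamma)-\sigma^2,0),\qquad\lambda_\gamma^\circ=\gamma s_\gamma,\qquad\lambda_\gamma=W^*\lambda_\gamma^\circ.$$

**Theorem 2** *Let (1.2) be feasible.*

(i) *The family $\{u_\gamma\}$ is bounded in $BV(\Omega)$. As $\gamma\to\infty$, we have $J(u_\gamma)\to V$ and $\gamma\|s_\gamma\|_2^2\to0$. If $\gamma_n\to\infty$ and $u_{\gamma_n}\rightharpoonup u$ in $L^2(\Omega)$, then $u$ solves (1.2) and the convergence is strong.*

(ii) *If $u_0\in BV(\Omega)$ and $\|Ku_0-z\|_w<\sigma$, then every $\lambda_\gamma^\circ$ and every multiplier has mass at most $J(u_0)/(\sigma^2-\|Ku_0-z\|_w^2)$.*

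(iii) *If $\gamma_n\to\infty$ and $\|\lambda^\circ_{\gamma_n}\|_1$ is bounded, then along a subsequence $\lambda^\circ_{\gamma_n}$ converges weakly\* in $X^*$ to a multiplier $\mu$, and $\lambda_{\gamma_n}\to W^*\mu$ weakly\* in $L^\infty(\Omega)$.*

*In particular, if $\sigma>\sigma_0$, a feasible $u$ solves (1.2) if and only if (2.2) holds for some $\mu\in X_+^*$.*

*Proof* The optimality condition of the penalty problem is $2K^*(\lambda_\gamma(z-Ku_\gamma))\in\partial J(u_\gamma)$. Hence $u_\gamma$ minimizes $L(\cdot,\lambda^\circ_\gamma)$, that is,

$$L(v,\lambda_\gamma^\circ)\ge J(u_\gamma)+\gamma\|s_\gamma\|_2^2\quad\text{for all }v\in BV(\Omega).\tag{2.5}$$

(i) Inserting a solution in (2.5) gives $J(u_\gamma)+\gamma\|s_\gamma\|_2^2\le V$. So $\int S(u_\gamma)$ is bounded, and (2.1) bounds $u_\gamma$. By weak lower semicontinuity, every weak limit $u$ of a sequence $u_n=u_{\gamma_n}$ is feasible, and $V\le J(u)\le\liminf J(u_n)\le V$. This proves everything except strong convergence.

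Let $T_k$ be truncation at $\pm k$ and $R_kv=v-T_kv$. The coarea formula gives $J(v)=J(T_kv)+J(R_kv)$. Since $u_n\to u$ in $L^1$, we have $T_ku_n\to T_ku$ in $L^2$ and

$$\limsup_nJ(R_ku_n)\le J(u)-J(T_ku)=J(R_ku).$$

The Sobolev inequality yields $\limsup_n\|u_n-u\|_2\le C\|R_ku\|_{BV}$, which tends to $0$ as $k\to\infty$.

(ii) Use $L(u_0,\lambda_\gamma^\circ)\ge0$ and $L(u_0,\mu)\ge0$.

(iii) As $X$ is separable, a subsequence converges weakly\* to some $\mu\in X^*_+$. Passing to the limit in (2.5) shows that $\mu$ is a multiplier. The adjoint $W^*$ is weak\* continuous. □

Strict feasibility cannot be dropped. Let $|\Omega|=1$ and $w\equiv1$, and let $1,f,g\in BV(\Omega)$ be orthogonal with $f\ne0$ and $\|g\|_2=\sigma$. Take $z=f+g$, and let $K$ be the orthogonal projection onto $\operatorname{span}\{1,f\}$. Feasibility means $Ku=f$. Every weight is constant, so (2.2) would give $0\in\partial J(u)$. Then $u$ would be constant, which is impossible.

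## 3 Positivity of the Weight

The following lemma supplies examples.

**Lemma 3** *Let $K$ have dense range, and let $0\le\rho\in L^1(\Omega)$ satisfy $\|W\rho\|_\infty=\sigma^2$. Then for some $z\in\mathcal Z$ problem (1.2) has a solution $u$ with $(z-Ku)^2=\rho$.*

*Proof* Let $\nu\in X_+^*$ be a weak\* cluster point of the normalized indicators of $\{W\rho>\sigma^2-1/n\}$. Then $|\nu|=1$ and $\langle\nu,W\rho\rangle=\sigma^2$. Put $r=\sqrt\rho\,\operatorname{sign}(y_1-a)$, where $a$ is chosen by continuity so that $p=2K^*(rW^*\nu)$ has mean zero. Since $K^*$ is injective, $p\ne0$.

Let $u$ maximize $(p,\cdot)$ on the weakly compact set $\{J(u)\le1,\ \bar u=0\}$, with maximum $b>0$. Then $J(u)=1$ and $p/b\in\partial J(u)$. So (2.2) holds for $z=Ku+r$ and $\mu=\nu/b$. As $V=1$ and $\sigma_0=0$, we have $z\in\mathcal Z$. □

For $0\le g\in L^1(\Omega)$ let

$$V_g=\inf\{J(u):S(u)+Wg\le\sigma^2\}\in[0,\infty].$$

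This is the optimal value when an extra noise variance $g$ is present.

**Theorem 4** *Let $\sigma>\sigma_0$.*

(i) *Given $\varepsilon>0$, there is a multiplier with weight $\lambda\ge\varepsilon$ if and only if $V_g\ge V+\varepsilon\|g\|_1$ for all $0\le g\in L^1(\Omega)$.*

(ii) *Let $w\ge w_0>0$. A multiplier with a uniformly positive weight exists if and only if $\sigma\le\sigma_1$. For $\sigma<\sigma_1$, every multiplier satisfies*

$$\lambda\ge w_0|\mu|\ge\frac{w_0}{2C_P\sigma_1}.\tag{3.1}$$

(iii) *Let $K$ have dense range, and let $w(x,y)=0$ for $|x-y|>R$, where $2R<\operatorname{diam}\Omega$. Then there are $z\in\mathcal Z$ and a disc in $\Omega$ on which the weight of every multiplier vanishes.*

*Proof* (i) If $\mu$ is a multiplier and $S(u)+Wg\le\sigma^2$, then $V\le L(u,\mu)\le J(u)-\int\lambda g$. Thus

$$V_g\ge V+\int_\Omega\lambda g,\tag{3.2}$$

which proves necessity.

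For sufficiency we use the multiplier rule [21, Sect. 8.3]. It states the following. Let $f$ (real valued) and $G$ ($X$-valued) be convex on a convex set, with $G\le-\delta<0$ at some point. If $\inf\{f:G\le0\}$ is finite, it equals $\inf(f+\langle\mu,G\rangle)$ for some $\mu\in X^*_+$.

Apply this to $f(v,g)=J(v)-\varepsilon\int g$ and $G(v,g)=S(v)+Wg-\sigma^2$ with $g\ge0$. The infimum is $V$, so

$$L(v,\mu)+\int_\Omega(\lambda-\varepsilon)g\ge V\quad\text{for all }v\text{ and all }g\ge0.$$

Taking $g=0$ shows that $\mu$ is a multiplier. Scaling $g$ gives $\lambda\ge\varepsilon$.

(ii) By (2.1), every $u\in BV(\Omega)$ satisfies

$$\sigma_1\le\|Ku-z\|_w+C_PJ(u).\tag{3.3}$$

If $\sigma<\sigma_1$, we use (3.3) for a solution and insert the best constant in $L(\cdot,\mu)\ge V$. This gives $(\sigma_1-\sigma)/C_P\le V\le|\mu|(\sigma_1^2-\sigma^2)$, and hence (3.1).

If $\sigma=\sigma_1$, then $V=0$. The constraint defining $V_g$ implies $\|Ku-z\|_w^2\le\sigma^2-w_0\|g\|_1$. So (3.3) yields $V_g\ge w_0\|g\|_1/(2C_P\sigma)$, and (i) applies.

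If $\sigma>\sigma_1$, Theorem 2(ii) with a constant $u_0$ gives $\mu=0$.

(iii) Take discs $B,B'\subset\Omega$ at distance greater than $2R$, and apply Lemma 3 to a multiple $\rho$ of $\chi_B$. Since $W\rho\cdot W\chi_{B'}=0$, we have $V_g=V$ for $g=t\chi_{B'}$ and small $t>0$. By (3.2), $\lambda=0$ on $B'$. □

## 4 Active Windows for Generic Data

We now consider the two filters proposed in [14, Sect. 2.1]. The constants $c_0,\epsilon_0,\omega$ are positive.

- **(G)** $w(x,y)=c_0\exp(-|x-y|^2/(2\omega^2))$, and $\Omega$ is convex.
- **(M)** $w(x,y)=\epsilon_0+c_0\chi_{\{|x-y|_\infty\le\omega/2\}}$, and $\Omega$ is an axis-parallel rectangle with sides longer than $\omega$.

Both are continuous filters with a positive lower bound. So for $z\in\mathcal Z$ the optimal residual $r_z=z-Ku$ is unique. By (2.2), every multiplier is supported in the *active set*

$$A(z)=\{x\in\bar\Omega:W(r_z^2)(x)=\sigma^2\}.$$

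Whenever $A(z)$ is finite, (1.3) follows.

In case (G), let $0\le\rho\in L^1(\Omega)$ be nonzero and regard $W\rho$ as a function on $\mathbb R^2$. Each of its critical points is a weighted mean of points of $\Omega$ and thus lies in $\Omega$. Consequently the maximizers of $W\rho$ over $\bar\Omega$ are interior critical points.

### 4.1 Dependence on the Data

Let $\mathcal Z_M$ consist of those $z\in\mathcal Z$ with $\|z\|_2<M$ for which some $u_0$ satisfies $J(u_0)\le M$ and $\|Ku_0-z\|_w<\sigma-1/M$. These sets are open and increase to $\mathcal Z$.

**Proposition 5** *If $w\ge w_0>0$, then $\|r_z-r_{z'}\|_2^2\le C_M\|z-z'\|_2$ for all $z,z'\in\mathcal Z_M$.*

*Proof* Take solutions $u,u'$ with residuals $r,r'$ and weights $\lambda,\lambda'$. Put $q=2\lambda r$ and $q'=2\lambda'r'$. Monotonicity of $\partial J$ gives $(q-q',Ku-Ku')\ge0$. Together with (2.4) this yields

$$\int_\Omega(\lambda+\lambda')(r-r')^2\le(q-q',r-r')\le(q-q',z-z').$$

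By Theorem 2(ii) and (3.1), the weights are bounded above and below uniformly on $\mathcal Z_M$. The residuals are bounded in $L^2$. □

### 4.2 Generic Sparsity

The idea is to reshape the local variance by adding small, rapid oscillations to the data, which leave the solution almost unchanged. The next two lemmas are proved in Appendix A.

**Lemma 6** *Assume (G) or (M). Let $\rho\in L^1(\Omega)$ satisfy $\rho\ge\tau>0$, and let $F$ be a finite nonempty set of maximizers of $W\rho$. Then there is $h$ with $\|h\|_\infty\le\tau/2$ such that $W(\rho+h)$ has the same maximum as $W\rho$ and attains it exactly on $F$. In case (G) its Hessians on $F$ are negative definite.*

**Lemma 7** *For $\psi\in L^2(\Omega)$ there are measurable $e_n:\Omega\to\{-1,1\}$ with $e_n\to0$ weakly\* in $L^\infty(\Omega)$ and $\|K^*(\psi e_n)\|_{BV^*}\to0$.*

**Theorem 8**

(i) *In case (G), the data for which $A(z)$ is finite and $W(r_z^2)$ has negative definite Hessians on $A(z)$ form an open dense subset of $\mathcal Z$.*

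(ii) *In case (M), $A(z)$ has Hausdorff dimension zero for all $z$ in a dense $G_\delta$ subset of $\mathcal Z$.*

*Proof* Fix $z\in\mathcal Z$, a function $u_0$ with $\|Ku_0-z\|_w<\sigma$, and a small constant $\tau>0$.

*Step 1: a discrete multiplier.* The problem defining $V_\tau$ is strictly feasible. It has a solution $u$ and, by the multiplier rule, a multiplier $\mu$. Put $r=z-Ku$ and $\lambda=W^*\mu$. As in Lemma 1,

$$p:=2K^*(\lambda r)\in\partial J(u),\qquad W(r^2+\tau)=\sigma^2\ \text{ on }\operatorname{supp}\mu.$$

No constant is feasible, so $\mu\ne0$ and $\lambda$ is bounded away from zero.

The weights of the empirical measures of $\mu/|\mu|$ converge uniformly to $\lambda/|\mu|$, almost surely. For (G) this follows from equicontinuity, and for (M) from the Glivenko–Cantelli theorem for rectangles. After rescaling, we obtain a measure $\mu'$ with finite support $F\subset\operatorname{supp}\mu$ whose weight $\lambda'\ge\lambda$ is uniformly as close to $\lambda$ as we wish. We choose it so that $r'=\lambda r/\lambda'$ satisfies

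$$\|r-r'\|_2^2\le\int_\Omega(r^2-r'^2)\le\tau.$$

*Step 2: new data.* Apply Lemma 6 to $r^2+\tau$ and $F$, and put

$$\rho=r^2+\tau+h,\qquad g=\rho-r'^2\ge0.$$

Take $e_n$ from Lemma 7 for $\psi=\lambda'\sqrt g$, and define

$$r_n=r'+\sqrt g\,e_n,\qquad z_n=Ku+r_n.$$

Then $\|z_n-z\|_2\le C\sqrt\tau$, with $C$ depending only on $|\Omega|$. For small $\tau$ we thus have $z_n\in\mathcal Z$ and $\sup_n\|Ku_0-z_n\|_w<\sigma$.

The functions $r_n^2=\rho+2r'\sqrt g\,e_n$ have a common integrable majorant and converge weakly to $\rho$. By equicontinuity, $W(r_n^2)\to W\rho$ uniformly, and in $C^2(\bar\Omega)$ in case (G). In particular, $\|r_n\|_w\to\sigma$.

*Step 3: the new solutions.* Let $u_n$ solve (1.2) for $z_n$. By (2.1), $\{u_n\}$ is bounded in $BV(\Omega)$. For suitable $t_n\to0$, the function $(1-t_n)u+t_nu_0$ is feasible for $z_n$. Hence $\limsup J(u_n)\le J(u)$.

Feasibility of $u_n$ and the identity $W\rho=\sigma^2$ on $F$ give

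$$\int_\Omega\lambda'\big(r_n-K(u_n-u)\big)^2\le\sigma^2|\mu'|=\int_\Omega\lambda'r_n^2+o(1).$$

Moreover, $2K^*(\lambda'r_n)\to p$ in $BV^*$. Expanding the square, we find

$$\int_\Omega\lambda'|K(u_n-u)|^2\le(p,u_n-u)+o(1)\le J(u_n)-J(u)+o(1).$$

So $\|r_{z_n}-r_n\|_2\to0$. Therefore $W(r_{z_n}^2)\to W\rho$ uniformly, and in $C^2(\bar\Omega)$ in case (G).

*Step 4: conclusion.* Having only finitely many maximizers, all interior and nondegenerate, is an open property in $C^2(\bar\Omega)$. In case (G) the function $W\rho$ has this property. Step 3 thus gives density in (i), and Proposition 5 gives openness.

For (ii), let $\mathcal O_k$ be the set of $z\in\mathcal Z$ for which $A(z)$ is covered by finitely many open discs whose diameters $d_i$ satisfy $\sum d_i^{1/k}<1/k$. This set is open by Proposition 5. It is dense by Step 3, since $A(z_n)$ eventually lies in any neighborhood of $F$. On $\bigcap_k\mathcal O_k$ the active set has dimension zero, and Baire's theorem completes the proof. □

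Exceptional data do exist when $K$ has dense range. In case (M), Lemma 3 with constant $\rho$ gives an active rectangle. In case (G), suppose that $\Omega$ contains an annulus of inner radius greater than $\sqrt2\,\omega$, and let $\rho$ be a multiple of its indicator. Then $W\rho$ is radial with positive Laplacian at the center, so a whole circle is active.

### 4.3 Rate of the Penalty Approximation

The next result sharpens the estimate $\|s_\gamma\|_2=o(\gamma^{-1/2})$ of [14, (2.15)].

**Corollary 9** *In case (G), let $z\in\mathcal Z$ and let $u$ solve (1.2). Then $\|s_\gamma\|_2\le C\gamma^{-3/4}$ and $\|Ku_\gamma-Ku\|_2\le C\gamma^{-1/4}$. For the data in Theorem 8(i), also $\|s_\gamma\|_2\ge c\gamma^{-3/4}$ for large $\gamma$, with $c>0$.*

*Proof* The functions $S(u_\gamma)$ are bounded in $C^2$ and attain their maximum at a critical point $x_\gamma$. Thus $s_\gamma(x)\ge\|s_\gamma\|_\infty-C|x-x_\gamma|^2$. Integration and Theorem 2(ii) give $\|s_\gamma\|_\infty^2\le C\|s_\gamma\|_1\le C/\gamma$. Interpolation yields the first bound. By (2.3),

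$$V-J(u_\gamma)+\int_\Omega\lambda|K(u_\gamma-u)|^2\le|\mu|\,\|s_\gamma\|_\infty\le C\gamma^{-1/2}.$$

Since $J(u_\gamma)\le V$, the second bound follows from (3.1).

By (2.5), we also get $\int\lambda_\gamma^\circ(\sigma^2-S(u))\le C\gamma^{-1/2}$. For the data in Theorem 8(i), $\sigma^2-S(u)\ge c\operatorname{dist}(\cdot,A(z))^2$. Theorem 2(iii) and (3.1) give $\liminf\|\lambda^\circ_\gamma\|_1>0$. Hence a fixed amount of the mass of $\lambda^\circ_\gamma$ lies in a set of area $O(\gamma^{-1/2})$, which forces $\|\lambda_\gamma^\circ\|_2\ge c\gamma^{1/4}$. □

## 5 Active Windows for Noisy Images

An open dense set need not contain a given digital image, nor have full probability. To treat concrete noise models we analyze the optimal residual near the boundary. Throughout this section $\Omega=(0,l_1)\times(0,l_2)$, and residuals are extended by zero.

### 5.1 Two Auxiliary Results

Let $Q=(0,\infty)^2$. We say that a compactly supported $\rho\in L^\infty(\mathbb R^2)$ has a *corner* at $c$ if both of the following hold:

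- $\rho(c+t\,\cdot)\to\rho_0\chi_Q$ in $L^1_{\rm loc}$ as $t\downarrow0$, for some $\rho_0\ne0$;
- some $e\in\mathbb R^2$ satisfies $e\cdot(y-c)\ge|y-c|$ on $\operatorname{supp}\rho$.

**Lemma 10** *If $\rho$ has a corner, its convolution with the Gaussian in (G) has finitely many critical points on each nonzero level.*

**Lemma 11** *Let $p\in\partial J(u)$ and $\|p\|_\infty\le\Lambda$ with $\Lambda>0$. Put $d=\min(l_1,l_2,1/(10\Lambda))$. Then $u$ is constant on $\{y\in\Omega:y_1+y_2<d/20\}$.*

Both are proved in Appendix B. Lemma 10 serves only as a tool. It uses Laplace asymptotics at a corner, as in work on the Pompeiu problem [7] and on nonradiating sources [4]. Our task is to verify its hypothesis for the unknown function $r_z^2$, which vanishes wherever the restoration reproduces the data.

For $K=I$ and $\lambda>0$, truncation in (1.1) gives $\|u\|_\infty\le\|z\|_\infty$. Lemma 11 then applies with $\Lambda=4\|\lambda\|_\infty\|z\|_\infty$.

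### 5.2 Digital Images

**Theorem 12** *Let $\Omega$ consist of at least $2\times2$ equal square pixels, let $K=I$, and let $w$ be Gaussian. Suppose that $z\in\mathcal Z$ is constant on each pixel, and that its value on some corner pixel differs from its value on a pixel sharing an edge with it. Then $A(z)$ is finite.*

With independent Gaussian noise on the pixels, the condition on the two values holds almost surely.

*Proof* By symmetry, and after adding a constant and changing sign, we may assume that $z=0$ on $P_0=(0,l)^2$ and $z=b>0$ on $P_1=(l,2l)\times(0,l)$. Let $u$ be the solution and $\lambda$ the weight of a multiplier. By Lemma 11, $u$ is constant near the origin. If this constant is nonzero, $r_z^2$ has a corner there and Lemma 10 applies. So assume that it is zero. We show that $r_z^2$ then has a corner at $c=(l,0)$.

*Step 1: level sets.* We use the level set formulation of total variation problems (cf. [8]). With $p=2\lambda(z-u)$, consider

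$$\mathcal E_t(E)=\operatorname{Per}(E;\Omega)+2\int_E\lambda(t-z)=\Big[\operatorname{Per}(E;\Omega)-\int_Ep\Big]+2\int_E\lambda(t-u).$$

The bracket is nonnegative because $p\in\partial J(u)$. By the coarea formula and lower semicontinuity, it vanishes for $\{u>t\}$ and $\{u\ge t\}$, for every $t$. These sets also minimize the last term, so they minimize $\mathcal E_t$.

Extend $u$, $z$ and subsets of $\Omega$ to the plane by even reflections. A reflected minimizer $E$ has no perimeter on the mirror lines. Summing over the copies of $\Omega$ therefore gives

$$\operatorname{Per}(E;B)\le\operatorname{Per}(E';B)+2\|\lambda\|_\infty\int_{E\triangle E'}|t-z|$$

for every disc $B$ and $E\triangle E'\Subset B$. In the plane, such an almost minimizer is equivalent to an open set with $C^1$ boundary. Moreover, $|E\cap B_s(y)|\ge c_1s^2$ for $y\in\partial E$ and small $s$, uniformly for bounded $t$ [22, Theorems 21.8, 21.11 and 28.1]. We use these representatives.

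The boundary is straight in open sets where $z=t$. By symmetry, its tangent is vertical wherever it meets the horizontal axis. We also need the following observation.

(∗) Suppose that near $(l,\alpha)$, where $0\le\alpha<l$, the boundary is a graph $y_1=f(y_2)$ with $f(\alpha)=l$ and $f'(\alpha)=0$. Then near $\alpha$ we have $f\ge l$ if $t=0$, and $f\le l$ if $t=b$.

Indeed, let $t=0$ and work in a small interval about $\alpha$. The function $f$ is affine on each component of $\{f<l\}$. Such a component cannot have both ends inside the interval, and it cannot end at $\alpha$. So there are at most two components, and they stay away from $\alpha$. The case $t=b$ is analogous.

*Step 2: $u=0$ on $(0,l)\times(0,\delta)$ for some $\delta>0$.* Let $E=\{u>0\}$. Suppose that $\partial E$ meets $(0,l)\times\{0\}$, and let $(a,0)$ be the first such point. Then $\partial E$ contains $\{a\}\times[0,l)$, with $E$ on its right. Adding $(0,a)\times(0,l)$ to $E$ removes boundary of length at least $l$ and creates at most $a$. It does not change the integral in $\mathcal E_0$. Since $a<l$, this contradicts minimality.

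Hence $\bar E$ misses $[0,l)\times\{0\}$. If $c\in\partial E$, then (∗) shows that $E\subset\{y_1>l\}$ near $c$. So $E$ misses a strip $(0,l)\times(0,\delta)$. The same argument applies to $-u$ and $-z$.

*Step 3: the limit from $P_1$.* Each set $\{u>t\}$ has density $0$ or $1$ at $c$ relative to $P_1$. Thus $u$ has an approximate limit $u^+$ at $c$ from $P_1$. We claim that $u^+\ne b$.

Otherwise $c\in\partial\{u>t\}$ for $0\le t<b$. Letting $t\uparrow b$ in the density estimate, we see that $c$ lies on the boundaries of both $E=\{u>0\}$ and $G=\{u\ge b\}\subset E$. Near $c$, both sets lie to the right of their boundaries.

Let $\alpha\le l$ be maximal with $\{l\}\times[0,\alpha]\subset\partial E\cap\partial G$. Near $(l,\alpha)$ the two boundaries are graphs $f_E\le f_G$ with vertical tangent at that point. If $\alpha<l$, then (∗) gives $l\le f_E\le f_G\le l$ near $\alpha$, contradicting maximality. So $\alpha=l$.

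The comparison of Step 2, with $a=l$, now shows that $E\cup P_0$ also minimizes $\mathcal E_0$. But this set has density $3/4$ at $(l,l)\in\Omega$, which is impossible for a $C^1$ boundary. This proves the claim.

By Steps 2 and 3, the blow-up of $r_z^2$ at $c$ is $(b-u^+)^2\chi_Q\ne0$. The support condition holds with $e$ a large multiple of $(\delta/(2l),1)$. Lemma 10 completes the proof. □

### 5.3 Rough Random Noise

**Assumption 13** Either $K=I$, or $K$ is an integral operator with kernel in $C^\infty(\bar\Omega\times\bar\Omega)$. The data are $z=K\hat u+\eta$, where $\hat u\in BV(\Omega)$, and $K\hat u$ is bounded and has a limit at the origin. The noise $\eta$ is a centered Gaussian field with continuous paths on $\bar\Omega$. Its Cameron–Martin space $H$ contains the restrictions of all $\phi\in C_c^\infty(\mathbb R^2)$, with $\|\phi\|_H\le C\|\phi\|_{H^m(\mathbb R^2)}$ for some $m\in(1,2)$.

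The exponential covariance, with any variance and correlation length, satisfies this with $m=3/2$.

**Theorem 14** *Under Assumption 13, the following hold almost surely on the event $\{z\in\mathcal Z\}$.*

(i) *For any fixed filter $w$, all multipliers have the same weight $\lambda$, and $\lambda_\gamma\to\lambda$ weakly\* as $\gamma\to\infty$.*

(ii) *For the Gaussian filter, $A(z)$ is finite, the multiplier $\mu=\sum_{i=1}^Na_i\delta_{x_i}$ is unique, and $\lambda^\circ_\gamma\to\mu$ weakly\* as $\gamma\to\infty$.*

*Proof* We use two standard facts [5]. For $0\ne\phi\in H$,

$$\eta=\eta'+T\phi,\qquad T\sim N(0,\|\phi\|_H^{-2})\ \text{ independent of }\eta',\tag{5.1}$$

and $|\phi(y)-\phi(y')|^2\le\|\phi\|_H^2\operatorname{Var}(\eta(y)-\eta(y'))$. A rescaled smooth bump of height one and radius $\delta$ satisfies

$$\|\phi\|_2\le C\delta,\qquad\|\phi\|_H\le C\delta^{1-m}.\tag{5.2}$$

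Fix $\beta\in(m-1,1)$.

(i) The function $V$ is convex. It is locally bounded, hence continuous, on the open convex set $\{\sigma_0<\sigma\}$. Fix a solution $u$ with residual $r$. For any multiplier, $q=2\lambda r$ belongs to $\partial V(z)$. Indeed, if $v$ is feasible for $z'$, then (2.2) and (2.4) give

$$J(v)\ge V(z)+(q,Kv-Ku)\ge V(z)+(q,z'-z).$$

A convex function of one variable is differentiable outside a countable set. By (5.1), $V$ is therefore almost surely differentiable at $z$ along each direction in a countable $L^2$-dense subset of $C_c^\infty(\Omega)$. Hence $\lambda r$ is the same for all multipliers.

It remains to show that $r\ne0$ a.e. Let $\pi_n(y)$ be the fraction of points $y'\in B_{1/n}(y)$ with $|\eta(y')-\eta(y)|\le n^{-\beta}$. By (5.2), this increment has standard deviation at least $c|y-y'|^{m-1}$. So $\mathbb E\pi_n(y)\le Cn^{m-1-\beta}\to0$. By Fatou's lemma and Fubini's theorem, almost surely $\liminf\pi_n(y)=0$ for a.e. $y$.

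On $\{r=0\}$, however, $\eta$ agrees with the $BV$ function $K(u-\hat u)$, which is approximately differentiable a.e. [2, Theorem 3.83]. Thus $\pi_n\to1$ a.e. on $\{r=0\}$, and this set is null. So $\lambda$ is unique, and Theorem 2 gives convergence of the whole family.

(ii) Let $z,z'\in\mathcal Z_M$ be bounded by $M$, with solutions $u,u'$. For every $\theta\in(0,1/2)$ we claim that

$$|(Ku-Ku')(0)|\le C_{M,\theta}\|z-z'\|_2^\theta.\tag{5.3}$$

By Proposition 5, $\|Ku-Ku'\|_2\le C\|z-z'\|_2^{1/2}$. If $K=I$, Lemma 11 shows that $u-u'$ is constant on a triangle at the origin whose size is uniform for these data. This gives (5.3). For a smooth kernel, $f=K(u-u')$ is bounded in every $H^k(\Omega)$ by (2.1). Then (5.3) follows from the Gagliardo–Nirenberg inequality $\|f\|_\infty\le C\|f\|_2^{1-1/k}\|f\|_{H^k}^{1/k}$ with large $k$.

Let $\mathcal B_M$ be the event that $z\in\mathcal Z_M$, $\|z\|_\infty\le M$ and $r_z(0)=0$, where values at the origin are limits from $\Omega$. It is measurable by (5.3). Use (5.1) with a bump $\phi$ of radius $\delta$ and $\phi(0)=1$, and fix $\eta'$. If two values $t,t'$ of $T$ both lead to $\mathcal B_M$, then

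$$|t-t'|=|(Ku-Ku')(0)|\le C(|t-t'|\,\delta)^\theta.$$

Choosing $\theta/(1-\theta)=\beta$ gives $|t-t'|\le C\delta^\beta$. The density of $T$ is at most $C\delta^{1-m}$. Hence $\mathbb P(\mathcal B_M)\le C\delta^{\beta+1-m}$, and letting $\delta\to0$ shows $\mathbb P(\mathcal B_M)=0$.

So, almost surely on $\{z\in\mathcal Z\}$, the function $r_z^2$ has a corner at the origin, and $A(z)$ is finite by Lemma 10. Distinct translates of a Gaussian are linearly independent on $\Omega$. Uniqueness of $\mu$ therefore follows from (i), and convergence from Theorem 2. □

## 6 Conclusions

Strict feasibility suffices to connect the locally constrained problem with the multi-scale model, and Theorem 4 determines when the weight can be uniformly positive. Although there is a constraint at every point, the weight selected by the Gaussian filter is a finite combination of windows in the settings of Theorems 8, 12 and 14. We give no bound on the number of these windows. The sparsity results do not cover compactly supported filters, and we make no claim about convergence of the iterative parameter update in [14].

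## Appendix A: Proofs of Sect. 4

*Proof of Lemma 6* Let $P(x)=\prod_{a\in F}|x-a|^2$.

In case (M), let $\Omega_\omega$ be the set of centers of windows contained in $\bar\Omega$. Shifting a protruding window inwards enlarges its intersection with $\Omega$. So for any positive density all maximizers lie in $\Omega_\omega$. On $\Omega_\omega$, the operator $W$ maps each monomial to a positive multiple of itself plus terms of lower degree. Hence $Wh_0=-P$ on $\Omega_\omega$ for some polynomial $h_0$. Take for $h$ a small positive multiple of $h_0$.

In case (G), let $Y$ be the closure of $W(L^\infty(\Omega))$ in $C^2(\bar\Omega)$, and fix $y_0\in\Omega$. Applying $W$ to derivatives of mollifiers shows that $Y$ contains all $\partial_y^\alpha w(\cdot,y_0)$. Hence it contains $f=-w(\cdot,y_0)P$.

The functions that vanish on $F$ together with their gradients form a closed subspace of finite codimension in $Y$. The dense subspace $W(L^\infty(\Omega))$ meets it densely. Choose $Wh_0$ in this intersection so close to $f$ that $Wh_0\le-c\operatorname{dist}(\cdot,F)^2$ with $c>0$. Again take a small positive multiple of $h_0$. □

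*Proof of Lemma 7* Extend functions by zero to a square containing $\bar\Omega$, and let $\{h_j\}$ be its orthonormal Haar basis. By [12], the Haar coefficients of $u$ have weak-$\ell^1$ quasinorm at most $C\|u\|_{BV}$. They are thus bounded in $\ell^{4/3}$, and duality gives $\|f\|_{BV^*}^4\le C\sum_j(f,h_j)^4$.

Partition $\Omega$ into finitely many sets $\Omega_i$ with $\int_{\Omega_i}(1+\psi^2)\le n^{-2}$. Let $e$ take independent uniform signs on these sets. The variance of $(K^*(\psi e),h_j)$ is $b_j=\sum_i(\psi\chi_{\Omega_i},Kh_j)^2$. The Cauchy–Schwarz inequality and Parseval's identity give

$$b_j\le\|K\|^2n^{-2},\qquad\sum_jb_j\le\|K\|^2\|\psi\|_2^2.$$

Therefore $\mathbb E\|K^*(\psi e)\|^4_{BV^*}\le3C\sum_jb_j^2\le C'n^{-2}$. The same bound holds for $e$ itself. Choose a realization $e_n$ for which both norms are $O(n^{-1/2})$. Since $|e_n|=1$ and $BV(\Omega)$ is dense in $L^1(\Omega)$, we get $e_n\to0$ weakly\*. □

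## Appendix B: Proofs of Sect. 5

*Proof of Lemma 10* We may take $c=0$ and $\omega=c_0=1$. For $x\in\mathbb C^2$ write $x\cdot x=x_1^2+x_2^2$, and put

$$\Phi(x)=\int e^{x\cdot y}\nu(y)\,dy,\qquad\nu=e^{-|y|^2/2}\rho.$$

The convolution equals $e^{-x\cdot x/2}\Phi(x)$. Its critical points on a level $\alpha\ne0$ form a compact subset of the analytic set

$$\mathcal A=\{x\in\mathbb C^2:\Phi(x)=\alpha e^{x\cdot x/2},\ \nabla\Phi(x)=x\Phi(x)\}.$$

If there are infinitely many, $\mathcal A$ has an irreducible component $Z$ of positive dimension.

*Directions at infinity.* Let $\mathcal K$ be the nonempty open cone of those $a\in\mathbb R^2$ for which $a\cdot y\le-\kappa|y|$ on $\operatorname{supp}\rho$, for some $\kappa>0$. This inequality passes to $Q$ by blow-up. Let $x_n\in\mathcal A$, $R_n=|x_n|\to\infty$ and $\xi_n=x_n/R_n\to\xi$. We claim that $\xi$ lies in the compact set

$$\Sigma=\{\xi:|\xi|=1,\ \operatorname{Re}(\xi\cdot\xi)\le0,\ \operatorname{Re}\xi\notin\mathcal K\}.$$

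The inequality follows from $|\Phi(x)|\le Ce^{C|x|}$. If $\operatorname{Re}\xi\in\mathcal K$, dominated convergence gives

$$R_n^2\Phi(x_n)=\int e^{\xi_n\cdot y}\nu(y/R_n)\,dy\to\rho_0\int_Qe^{\xi\cdot y}\,dy\ne0,\qquad R_n^2\nabla\Phi(x_n)\to0.$$

This contradicts $\nabla\Phi(x_n)=x_n\Phi(x_n)$ and proves the claim.

*A separating function.* The points of $\Sigma$ with $\xi\cdot\xi=0$ are $(t,\pm it)$ with $t\in\Gamma_\pm$, where $\Gamma_\pm$ are proper compact subsets of the circle $|t|=2^{-1/2}$. By Runge's theorem there are polynomials $p_\pm$ with $p_\pm(0)=1$ and $|p_\pm|<1/2$ on $\Gamma_\pm$. Define

$$f(x)=p_+\Big(\frac{x_1-ix_2}2\Big)\,p_-\Big(\frac{x_1+ix_2}2\Big)\Big(1-\frac{x\cdot x}2\Big)^{-k}.$$

This function is holomorphic near the closed unit ball, and $f(0)=1$. On $\Sigma$ we have $|1-\xi\cdot\xi/2|\ge1$. Equality holds only where $\xi\cdot\xi=0$, and there the polynomial factor has modulus less than $1/2$. By compactness, $|f|\le1/2$ on $\Sigma$ for large $k$.

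Fix $x^0\in Z$. By the maximum principle on analytic sets [10], for each $R>|x^0|$ there is $x^R\in Z$ with $|x^R|=R$ and $|f(x^R/R)|\ge|f(x^0/R)|$. Letting $R\to\infty$ along a subsequence gives $\xi\in\Sigma$ with $|f(\xi)|\ge1$, a contradiction. □

*Proof of Lemma 11* We have $(p,u)=J(u)$ and $|(p,v)|\le J(v)$ for all $v$. By the Hahn–Banach theorem there is a field $\xi$ with $|\xi|\le1$ and

$$(p,v)=\int_\Omega\xi\cdot\nabla v\quad\text{for all }v\in W^{1,1}(\Omega).\tag{B.1}$$

We modify $\xi$ so that it is short near the origin.

Let $D_t=\{y\in\Omega:y_1+y_2<t\}$. On $D_d$ put $\xi^0=(-\int_0^{y_1}p(t,y_2)\,dt,\,0)$, so that $|\xi^0|\le0.1$. The field $\xi-\xi^0$, extended by zero, is divergence free in the half-plane $\{y_1+y_2<d\}$. So it equals $\nabla^\perp\psi$, where $\psi$ is $1.1$-Lipschitz and vanishes outside $D_d$. In particular, $|\psi|\le0.55(y_1+y_2)$ on $D_d$.

Put

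$$\zeta=0.6\max(y_1+y_2-d/20,0),\qquad\tilde\psi=\max(-\zeta,\min(\psi,\zeta)).$$

Then $\tilde\psi=\psi$ on the axes and for $y_1+y_2\ge0.6d$. Extending $\tilde\psi-\psi$ by zero, we see that $\tilde\xi=\xi+\nabla^\perp(\tilde\psi-\psi)$ still satisfies (B.1). Almost everywhere, $\tilde\xi$ equals $\xi$ or $\xi^0\pm\nabla^\perp\zeta$. Since $|\nabla\zeta|<0.9$, we have $|\tilde\xi|\le1$. On $D_{d/20}$ we have $\tilde\xi=\xi^0$.

Apply (B.1), with $\tilde\xi$, to smooth functions converging strictly to $u$. Lower semicontinuity gives

$$J(u)=(p,u)\le J(u)-0.9\,|Du|(D_{d/20}),$$

so $u$ is constant on $D_{d/20}$. □

## References

1. Almansa, A., Ballester, C., Caselles, V., Haro, G.: A TV based restoration model with local constraints. J. Sci. Comput. **34**, 209–236 (2008)
2. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
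3. Améndola, C., Rodriguez, J.I.: A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558 (2026)
4. Blåsten, E.: Nonradiating sources and transmission eigenfunctions vanish at corners and edges. SIAM J. Math. Anal. **50**, 6255–6270 (2018)
5. Bogachev, V.I.: Gaussian Measures. AMS, Providence (1998)
6. Bredies, K., Dong, Y., Hintermüller, M.: Spatially dependent regularization parameter selection in total generalized variation models for image restoration. Int. J. Comput. Math. **90**, 109–123 (2013)
7. Brown, L., Schreiber, B.M., Taylor, B.A.: Spectral synthesis and the Pompeiu problem. Ann. Inst. Fourier **23**, 125–154 (1973)
8. Chambolle, A., Duval, V., Peyré, G., Poon, C.: Geometric properties of solutions to the total variation denoising problem. Inverse Probl. **33**, 015002 (2017)
9. Chambolle, A., Lions, P.-L.: Image recovery via total variation minimization and related problems. Numer. Math. **76**, 167–188 (1997)
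10. Chirka, E.M.: Complex Analytic Sets. Kluwer, Dordrecht (1989)
11. Choksi, R., Fonseca, I., Zwicknagl, B.: A few remarks on variational models for denoising. Commun. Math. Sci. **12**, 843–857 (2014)
12. Cohen, A., DeVore, R., Petrushev, P., Xu, H.: Nonlinear approximation and the space $BV(\mathbb R^2)$. Am. J. Math. **121**, 587–628 (1999)
13. Deckelnick, K., Hinze, M., Jordan, T.: An optimal shape design problem for plates. arXiv:1506.03369 (2015)
14. Dong, Y., Hintermüller, M., Rincon-Camacho, M.M.: Automated regularization parameter selection in multi-scale total variation models for image restoration. J. Math. Imaging Vis. **40**, 82–104 (2011)
15. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
16. Hintermüller, M., Papafitsoros, K., Rautenberg, C.N.: Analytical aspects of spatially adapted total variation regularisation. arXiv:1609.01074 (2016)
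17. Hintermüller, M., Rincon-Camacho, M.M.: Expected absolute value estimators for a spatially adapted regularization parameter choice rule in $L^1$-TV-based image restoration. Inverse Probl. **26**, 085005 (2010)
18. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
19. Langer, A.: Automated parameter selection for total variation minimization in image restoration. J. Math. Imaging Vis. **57**, 239–268 (2017)
20. Lions, P.-L.: The concentration-compactness principle in the calculus of variations. The limit case, part 1. Rev. Mat. Iberoam. **1**, 145–201 (1985)
21. Luenberger, D.G.: Optimization by Vector Space Methods. Wiley, New York (1969)
22. Maggi, F.: Sets of Finite Perimeter and Geometric Variational Problems. Cambridge University Press (2012)
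23. Rudin, L.I., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D **60**, 259–268 (1992)
24. Wang, H.: Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903 (2026)
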